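# W-RMS: OPTIMAL-RATE JKO SPLITTING FOR SUMS OF NONSMOOTH FUNCTIONALS AND CONSTRAINTS IN WASSERSTEIN SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An optimization problem over probability laws often combines several nonsmooth terms, such as an entropy, moment inequalities, and a density cap. Their separate Jordan–Kinderlehrer–Otto (JKO) resolvents can be much simpler than the resolvent of their sum. The recent method W-LALM separates one such term from an affine constraint on the mean. We show that any finite family of terms convex along generalized geodesics can be separated. Our method, Wasserstein randomized momentum splitting (W-RMS), calls each original JKO resolvent once per iteration. Under a multiplier bound implied by the saddle-point assumption of W-LALM, its last iterate has objective error and infeasibility $O(1/N)$, and the whole sequence almost surely converges weakly to a solution. The constants do not depend on the dimension, and no randomized method using these resolvents has a better dimension-free rate in $N$. We also show that constant-step multiplier methods cannot reach this generality. With one convex expectation constraint on the real line, JKO outputs with step sizes bounded below stay away from the solution, whatever their inputs.

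## 1 INTRODUCTION

A law learned by variational inference or calibration may have to meet several requirements at once. It may need high entropy, bounded expected losses, and a density below a given capacity. Each requirement contributes a nonsmooth term to the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \Phi(\mu):=\mathcal V(\mu)+\sum_{i=1}^m\mathcal H_i(\mu),\qquad \mathcal V(\mu):=\int V\,\mathrm d\mu. \tag{1}$$

Here $V$ is convex and smooth. Each $\mathcal H_i$ is convex along generalized geodesics and may be the indicator of a constraint. We access it only through its JKO resolvent

$$J_{\gamma\mathcal H_i}(\eta):=\operatorname*{arg\,min}_{\zeta}\Big\{\mathcal H_i(\zeta)+\frac1{2\gamma}W_2^2(\eta,\zeta)\Big\}.$$

For $m=1$, Wasserstein proximal gradient solves (1) (Salim et al., 2020; Di Marino et al., 2025), and accelerated variants exist (Ushiyama et al., 2026; Nylöf et al., 2026). For $m\ge2$, these methods need a proximal step for the whole sum. W-LALM (Anonymous, 2026) avoids that step when $m=2$ and the second term is an affine constraint on the mean. Its multiplier is a vector, and it acts on the law by translation.

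Less is known for general sums. Alternating JKO steps approximate the gradient flow as the step size vanishes (Clément & Maas, 2011). Bërdëllima & Steidl (2022) prove convergence of cyclic JKO steps when the terms share a minimizer or are all Lipschitz. This excludes an entropy competing with a constraint. The consensus ADMM of Nodozi & Halder (2023) adds a multiplier potential inside each JKO step and leaves convergence of the full scheme open.

Two obstacles separate (1) from its Euclidean counterpart. First, the range of a JKO resolvent depends on the step size, and it can miss the solution for every step size. A constant-step splitting may therefore have no correct fixed point. Second, smoothing destroys convexity. The Moreau envelope of the indicator of a single measure $\nu$ is $W_2^2(\cdot,\nu)/(2\gamma)$, which for $d\ge2$ need not even be geodesically semiconvex (Ambrosio et al., 2008, Example 9.1.5). Both obstacles persist although JKO resolvents are now known to be nonexpansive (Cherf et al., 2026).

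We therefore ask: *can all the terms of (1) be handled by their own resolvents, and can this be done at the best rate available in Euclidean space?* Both answers are positive. Table 1 places the result among earlier work.

Table 1: Proximal methods in Wasserstein space. A dash means that we know of no such guarantee in the cited work.

| Method | Nonsmooth terms treated separately | Rate | Full-sequence convergence |
|---|---|---|---|
| Proximal gradient | one | $O(1/N)$ | ✓ |
| Wasserstein FISTA (Ushiyama et al.) | one | $O(1/N^2)$ | – |
| W-LALM | one, plus an affine mean constraint | $O(1/N)$, best squared residual | ✓ |
| Cyclic JKO | all Lipschitz, or sharing a minimizer | – | ✓ |
| Consensus ADMM | several, with modified resolvents | – | – |
| **W-RMS** | **any number** | **$O(1/N)$, last iterate, optimal** | ✓ (a.s.) |

**Contributions.**

- **Splitting of arbitrary finite sums.** W-RMS uses one gradient of $V$ and $m$ parallel JKO steps per iteration. We prove an $O(1/N)$ last-iterate bound on objective error and infeasibility, and almost sure convergence of the full sequence.
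- **A Lyapunov estimate for nonconvex envelopes.** The estimate measures distance through a secant that improves monotonically along the iteration. A random interpolation turns the failure of convexity into a martingale difference. It also keeps every JKO input absolutely continuous.
- **Two lower bounds.** The rate $1/N$ is optimal, and the JKO step sizes must in general tend to zero.

Several ingredients have Euclidean origins. Smoothing combined with momentum is due to Nesterov (2005), and our decrease of the smoothing parameter follows Tran-Dinh et al. (2018). Random interpolation comes from continuized acceleration (Even et al., 2021), used without convexity by Wang & Wibisono (2023); see also Zhang & Cutkosky (2024). Our secant estimate is a discrete counterpart of the monotonicity of projections that Gupta & Wojtowytsch (2024) use in continuous time. Subtracting the energies of two minimizers is an idea of Jang & Ryu (2025). The oracle lower bound adapts a construction of Woodworth & Srebro (2016).

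**Organization.** Section 2 gives the assumptions and Section 3 the method. Section 4 states the convergence results and Section 5 the lower bounds. All proofs are in the appendix.

## 2 WASSERSTEIN GEOMETRY AND STANDING ASSUMPTIONS

Write $\mathcal P_2=\mathcal P_2(\mathbb R^d)$. A measure is *regular* if it is absolutely continuous with respect to Lebesgue measure. For regular $\eta$, let $T_\eta^\nu$ denote the optimal (Brenier) map from $\eta$ to $\nu$.

**Generalized geodesics.** A generalized geodesic from $\nu_0$ to $\nu_1$ with base $\eta$ is the curve of laws $\nu_t$ of $(1-t)z_0+tz_1$, where $(y,z_j)$ is an optimal coupling of $\eta$ and $\nu_j$ for $j=0,1$. We call $\mathcal H$ convex along generalized geodesics if, for all $\nu_0,\nu_1\in\operatorname{dom}\mathcal H$ and every base $\eta\in\mathcal P_2$, one such curve satisfies
$$\mathcal H(\nu_t)\le(1-t)\mathcal H(\nu_0)+t\mathcal H(\nu_1),\qquad t\in[0,1].$$
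For a regular base, the curve is unique and equals $((1-t)T_\eta^{\nu_0}+tT_\eta^{\nu_1})_\#\eta$.

Examples include the entropy $\operatorname{Ent}(\mu)=\int\mu\log\mu$ and convex potential and interaction energies (Ambrosio et al., 2008, Section 9.3). Indicators of their sublevel sets also qualify, as do density caps (De Philippis et al., 2016).

**Weak convergence.** We write $\mu_k\rightharpoonup\mu$ for narrow convergence with bounded second moments. It implies convergence in $W_p$ for $1\le p<2$.

**Assumption 2.1 (Standing assumptions).**

1. *$V$ is convex and differentiable, with $L$-Lipschitz gradient.*
2. *Each $\mathcal H_i$ is proper, $W_2$-lower semicontinuous, and convex along generalized geodesics.*
3. *$\Phi$ attains a finite minimum $\Phi^\star$ at some $\mu^\star$.*

A splitting method keeps one copy of the law for each term. For $\zeta=(\zeta^1,\dots,\zeta^m)$, define the split objective and the disagreement by
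$$\Phi(\mu;\zeta):=\mathcal V(\mu)+\sum_i\mathcal H_i(\zeta^i),\qquad \mathsf d(\mu;\zeta)^2:=\sum_iW_2^2(\mu,\zeta^i).$$

**Assumption 2.2 (Multiplier bound).** *There is $\Lambda\ge0$ such that*
$$\Phi(\mu;\zeta)\ge\Phi^\star-\Lambda\,\mathsf d(\mu;\zeta)\qquad\text{for all }\mu,\zeta^1,\dots,\zeta^m\in\mathcal P_2. \tag{2}$$

In Hilbert space, (2) says that the constraints $\zeta^i=\mu$ admit a Lagrange multiplier of norm at most $\Lambda$. The following criterion verifies it in Wasserstein space.

**Proposition 2.3.** *Let Assumption 2.1 hold. Suppose that $\mathcal G_2,\dots,\mathcal G_m$ are finite and $W_2$-Lipschitz near $\mu^\star$, and that $\mu^\star$ locally minimizes $\mathcal V+\mathcal H_1+\sum_{i\ge2}\mathcal G_i$ and each $\mathcal H_i-\mathcal G_i$, $i\ge2$. Then Assumption 2.2 holds.*

**Remark 2.4.** The assumptions cover the following problems.

1. *Expectation constraints.* Let $\mathcal H_i$, $i\ge2$, enforce $\int g_i\,\mathrm d\mu\le b_i$, where $g_i$ is convex with at most quadratic growth. Equality is allowed when $g_i$ is affine. If the Lagrangian has a saddle point $(\mu^\star,\lambda)$, take $\mathcal G_i(\mu)=\lambda_i\int g_i\,\mathrm d\mu$.
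2. *The setting of W-LALM.* This is a case of item 1. That paper requires convexity only for bases in a dense domain, but for lower semicontinuous functionals the property passes to the closure of the set of bases (Cherf et al., 2026, Lemma 3.8).
3. *Lipschitz terms.* If all terms except $\mathcal H_1$ are Lipschitz near $\mu^\star$, take $\mathcal G_i=\mathcal H_i$.
4. *Entropy with a density cap.* Let $V$ be coercive, let $\mathcal H_1=\operatorname{Ent}$, and let $\mathcal H_2$ enforce $\mu\le\kappa\,\mathrm dx$. Choose $c$ so that $\mu^\star=\min\{\kappa,e^{c-V}\}\,\mathrm dx$ has mass one. Take $\mathcal G_2(\mu)=\int p\,\mathrm d\mu$ with the Lipschitz function $p=(c-V-\log\kappa)_+$. The two minimality conditions hold because $\mu^\star=e^{c-V-p}\,\mathrm dx$ and its density equals $\kappa$ where $p>0$.
5. *Convex feasibility.* If $V=0$ and the terms are indicators of intersecting sets, then $\Lambda=0$.

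## 3 WASSERSTEIN RANDOMIZED MOMENTUM SPLITTING

Fix a regular initial law $\mu_0\in\mathcal P_2$, for instance a Gaussian. The state consists of two maps in $L^2(\mu_0;\mathbb R^d)$, whose norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put $[X]:=X_\#\mu_0$, so that $W_2([X],[X'])\le\|X-X'\|$.

The method has one free parameter $\tau>0$. Set $\beta:=32m\tau^2$, $A_0:=0$, and
$$A_k:=\frac{\tau k^2}{k+8L\tau},\quad a_k:=A_{k+1}-A_k,\quad q_k:=\frac{A_{k+1}}{a_k},\quad s_k:=\frac{a_k}{q_k},\quad \gamma_k:=\frac{\beta}{A_k+2\tau}. \tag{3}$$
Let $\theta_0=1$, and let $\theta_1,\theta_2,\dots$ be independent with
$$\mathbb P(\theta_k>t)=(1-t)^{q_k-1},\qquad 0\le t\le1. \tag{4}$$
All probabilities and expectations below refer to these scalars.

> **Algorithm 1** Wasserstein randomized momentum splitting (W-RMS)
>
> Set $X_0=M_0=\mathrm{Id}$. For $k=0,1,2,\dots$:
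>
> 1. $Y_k\leftarrow X_k+\theta_k(M_k-X_k)$ and $\eta_k\leftarrow[Y_k]$.
> 2. For each $i$, $\ \zeta_{k+1}^i\leftarrow J_{\gamma_k\mathcal H_i}(\eta_k)$ and $Z_{k+1}^i\leftarrow T_{\eta_k}^{\zeta_{k+1}^i}\circ Y_k$.
> 3. $U_k^i\leftarrow(Y_k-Z_{k+1}^i)/\gamma_k$ and $G_k\leftarrow\nabla V\circ Y_k+\sum_iU_k^i$.
> 4. $X_{k+1}\leftarrow Y_k-s_kG_k$, $\ M_{k+1}\leftarrow M_k-a_kG_k$, and $\mu_{k+1}\leftarrow[X_{k+1}]$.

**Proposition 3.1 (Well-posedness).** *Under Assumption 2.1, almost surely every $\eta_k$ and $\mu_k$ is regular, so every step is uniquely defined.*

The JKO outputs and the solution may be singular. Regularity of the inputs matters because it determines how the $m$ transport plans are glued together.

## 4 CONVERGENCE AND COMPLEXITY ANALYSIS

For $k\ge1$, we measure progress by
$$\Phi_k:=\Phi(\mu_k;\zeta_k),\qquad r_k^2:=\sum_i\|X_k-Z_k^i\|^2,\qquad \Psi_k:=\Phi_k+\frac{r_k^2}{2\gamma_k}.$$
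Each $\zeta_k^i$ lies in $\operatorname{dom}\mathcal H_i$, and $\mathsf d(\mu_k;\zeta_k)\le r_k$. Thus $r_k$ bounds the distance from $\mu_k$ to every constraint set.

### 4.1 SECANT LYAPUNOV DESCENT AND FULL-SEQUENCE CONVERGENCE

The usual energy for a momentum method would contain $W_2^2([M_k],\nu)$. This does not work here, because the JKO inequalities refer to the coupling of $\nu$ that is optimal for $Y_k$, rather than for $M_k$. We use instead the convex function
$$\phi_\nu(X):=\|X\|^2-W_2^2([X],\nu)$$
and replace its value at $M_k$ by a secant extrapolation.

For $k\ge2$, define $P_k$ by $M_k=q_{k-1}X_k-(q_{k-1}-1)P_k$ and set
$$\ell_k(\nu):=q_{k-1}\phi_\nu(X_k)-(q_{k-1}-1)\phi_\nu(P_k).$$
For $k=0,1$ we have $M_k=X_k$, and we set $\ell_k(\nu):=\phi_\nu(X_k)$. With the convention $A_0\Psi_0=0$, define
$$D_k(\nu):=\|M_k\|^2-\ell_k(\nu),\qquad E_k(\nu):=A_k\big(\Psi_k-\Phi(\nu)\big)+\tfrac12D_k(\nu).$$

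**Theorem 4.1 (Secant Lyapunov descent).** *Let Assumption 2.1 hold. There is a martingale difference sequence $(\xi_k)$ such that, almost surely, for all $k\geq0$ and all $\nu\in\operatorname{dom}\Phi$,*
$$E_{k+1}(\nu)+\frac{a_k^2}4\|G_k\|^2+\frac12\Delta_k(\nu)\le E_k(\nu)+\xi_k, \tag{5}$$
*where $\Delta_k(\nu)\ge0$ is defined in Lemma C.2. Moreover, $D_k(\nu)\ge W_2^2([M_k],\nu)$. Consequently,*
$$\mathbb E\Psi_k-\Phi^\star\le\frac{W_2^2(\mu_0,\mu^\star)}{2A_k},\qquad k\ge1. \tag{6}$$

The term $\xi_k$ does not depend on $\nu$. This lets us use (5) for all minimizers on one event of probability one.

**Theorem 4.2 (Last-iterate rate and full-sequence convergence).** *Let Assumptions 2.1 and 2.2 hold, let $\tau>0$ be arbitrary, and put $K:=\frac12W_2^2(\mu_0,\mu^\star)+4\beta\Lambda^2$.*

*(i) For every $k\ge1$,*
$$\mathbb E\Big[A_k|\Phi_k-\Phi^\star|+\frac{A_k^2r_k^2}{4\beta}\Big]\le K. \tag{7}$$
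*For $\delta\in(0,1)$, with probability at least $1-\delta$ the bracket is at most $K/\delta$ for all $k$ simultaneously. In particular, if $\Lambda,R>0$, $R\ge W_2(\mu_0,\mu^\star)$ and $\tau=R/(16\sqrt m\Lambda)$, then*
$$\max\Big\{\mathbb E|\Phi_N-\Phi^\star|,\ \Lambda\big(\mathbb Er_N^2\big)^{1/2}\Big\}\le\frac{16\sqrt m\,\Lambda R}{N}+\frac{8LR^2}{N^2}. \tag{8}$$

*(ii) Almost surely, there is a minimizer $\mu^\infty$ of (1) such that $\mu_k\rightharpoonup\mu^\infty$ and $\zeta_k^i\rightharpoonup\mu^\infty$ for every $i$.*

### 4.2 KKT RESIDUALS AND FURTHER CONSEQUENCES

The plan $(Z_{k+1}^i,U_k^i)_\#\mu_0$ belongs to the extended subdifferential of $\mathcal H_i$ at $\zeta_{k+1}^i$ (Ambrosio et al., 2008, Lemma 10.3.4). The counterpart of the plan-valued KKT residual of W-LALM is therefore
$$\mathcal R_k^2:=\sum_i\|Y_k-Z_{k+1}^i\|^2+\|G_k\|^2.$$

**Corollary 4.3 (KKT residual).** *Under Assumptions 2.1 and 2.2, $\sum_k\mathbb E\mathcal R_k^2<\infty$. Hence $\mathbb E\min_{k<N}\mathcal R_k^2\le\varepsilon$ for some $N=O(1/\varepsilon)$. If $\mathcal R_k=0$, then $\eta_k$ solves (1).*

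**Corollary 4.4 (Strong convexity).** *Suppose in addition that $V$ is $\alpha$-strongly convex. Take $\Lambda,R$ as in (8) and $0<\varepsilon\le R/2$. With restarts, W-RMS returns $\mu$ with $\mathbb EW_2^2(\mu,\mu^\star)\le\varepsilon^2$ in*
$$O\Big(\sqrt{L/\alpha}\,\log\frac R\varepsilon+\frac{\sqrt m\,\Lambda}{\alpha\varepsilon}\Big)$$
*iterations.*

The multiplier bound is needed for these rates, but the method remains consistent without it.

**Corollary 4.5 (No multipliers).** *Let Assumption 2.1 hold, and suppose that $V(x)\ge c|x|^2-C$ with $c>0$. Then $\mathbb Er_k^2=O(1/k)$, and the $W_1$-distance from $\mu_k$ to the solution set tends to zero in probability.*

## 5 LOWER BOUNDS

**Constant steps.** One might try to generalize W-LALM, ADMM, or Douglas–Rachford splitting by keeping the JKO step fixed and using richer multipliers to form its input. No such construction makes the JKO outputs converge to the solution in general.

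**Theorem 5.1 (Vanishing steps are necessary).** *On $\mathbb R$, consider minimizing $\operatorname{Ent}(\mu)$ subject to $\int|x|\,\mathrm d\mu\le1$. This problem satisfies Assumptions 2.1 and 2.2, and its unique solution is $\mu^\star=\frac12e^{-|x|}\mathrm dx$. For arbitrary inputs $\eta_k\in\mathcal P_2(\mathbb R)$ and steps $\gamma_k>0$, if $J_{\gamma_k\operatorname{Ent}}(\eta_k)\to\mu^\star$ narrowly, then $\gamma_k\to0$.*

**Oracle complexity.** A *JKO algorithm* repeatedly chooses a triple $(i,\gamma,\eta)$, as a measurable function of a random seed and earlier replies. It receives $\zeta=J_{\gamma\mathcal H_i}(\eta)$ and $\mathcal H_i(\zeta)$. All other computation is free.

**Theorem 5.2 (The rate is optimal).** *For every $N\geq1$ there is a dimension $d$ with the following property. Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ have mean zero, and let a JKO algorithm output $\hat\mu$ after $N$ calls. Then there is an instance of (1) satisfying Assumption 2.1, with $V=0$, $m=2$, both terms $3$-Lipschitz, and $W_2(\mu_0,\mu^\star)=1$, for which*
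$$\mathbb E\Phi(\hat\mu)-\Phi^\star\ge\frac1{6(N+1)}.$$

On this class, (2) holds with $\Lambda=3\sqrt2$, and $\Phi(\mu_N)\le\Phi_N+\Lambda r_N$. Thus (8) matches the lower bound up to an absolute constant.

## 6 CONCLUSION

Sums of functionals and constraints that are convex along generalized geodesics can be minimized through their separate JKO resolvents at the optimal rate $1/N$. The Euclidean rate survives in Wasserstein space, although constant-step splitting does not. Unlike W-LALM, the method is randomized and needs a regular initial law. The analysis assumes exact JKO steps and does not bound particle discretization error. Equality constraints on nonlinear features are generally nonconvex and are not covered.

## A GUIDE TO THE APPENDIX

Appendix B collects the facts about JKO steps and regular laws, and proves Proposition 2.3. Appendix C analyzes Algorithm 1. Appendix D proves the lower bounds.

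## B WASSERSTEIN PRELIMINARIES

We use three results of Naldi & Savaré (2021, Corollary 3.6 and Theorems 4.2 and 5.1).

- Every $W_2$-bounded sequence has a weakly convergent subsequence.
- A $W_2$-lower semicontinuous, geodesically convex functional is sequentially weakly lower semicontinuous. This applies to $\mathcal V$ and to each $\mathcal H_i$.
- If $\nu_n\rightharpoonup\nu$, then for every $\nu'\in\mathcal P_2$,
$$W_2^2(\nu,\nu')+\liminf_nW_2^2(\nu_n,\nu)\le\liminf_nW_2^2(\nu_n,\nu'). \tag{9}$$

Write $\mathcal H^\gamma(\eta):=\inf_\zeta\{\mathcal H(\zeta)+W_2^2(\eta,\zeta)/(2\gamma)\}$. The next lemma is standard in substance.

**Lemma B.1 (JKO steps at regular inputs).** *Let $\mathcal H$ satisfy Assumption 2.1(2), and let $\gamma>0$.*

*(i) For regular $\eta$, the minimizer $\zeta=J_{\gamma\mathcal H}(\eta)$ exists and is unique. With $T=T_\eta^\zeta$, every $\nu$ satisfies*
$$\mathcal H(\nu)\ge\mathcal H(\zeta)+\gamma^{-1}\langle\mathrm{Id}-T,\ T_\eta^\nu-T\rangle_{L^2(\eta)}. \tag{10}$$

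*(ii) For some $C$, we have $\mathcal H(\nu)\ge-C(1+W_2(\nu,\delta_0))$ for all $\nu$. The envelope $\mathcal H^\gamma$ is finite and Lipschitz on bounded sets. On bounded sets of regular inputs, the JKO outputs and their $\mathcal H$-values are bounded.*

*(iii) The map $Y\mapsto T_{[Y]}^{J_{\gamma\mathcal H}([Y])}\circ Y$ is continuous on $\{Y\in L^2(\mu_0):[Y]\text{ is regular}\}$.*

*Proof.* (i) The optimal maps from $\eta$ form a convex subset of $L^2(\eta)$, since they are the gradients of convex functions. This set is closed, being defined by $\|S-\mathrm{Id}\|_{L^2(\eta)}=W_2(\eta,S_\#\eta)$. The function equal to $\mathcal H(S_\#\eta)$ on this set and $+\infty$ elsewhere is proper, convex, and lower semicontinuous. The JKO problem is its Hilbert-space proximal problem at $\mathrm{Id}$, and (10) is the optimality condition.

(ii) For one fixed regular $\eta$, that convex function has a continuous affine minorant. This gives the lower bound. Comparing with a fixed element of $\operatorname{dom}\mathcal H$ then shows that, for inputs in a bounded set, the infimum defining $\mathcal H^\gamma$ may be restricted to a fixed bounded set. The remaining claims follow.

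(iii) Let $Y_n\to Y$, with regular laws $\eta_n,\eta$ and JKO outputs $\zeta_n,\zeta$. Put $Z_n=T_{\eta_n}^{\zeta_n}\circ Y_n$. Completing the square in (10) and using (ii) gives
$$\frac{W_2^2(\zeta_n,\zeta)}{2\gamma}\le\mathcal H(\zeta_n)+\frac{W_2^2(\eta,\zeta_n)}{2\gamma}-\mathcal H^\gamma(\eta)\longrightarrow0.$$
By stability and uniqueness of optimal plans, $(Y_n,Z_n)_\#\mu_0\to(\mathrm{Id},T)_\#\eta$ in $W_2$. Hence $\|Z_n-T'\circ Y_n\|\to\|T-T'\|_{L^2(\eta)}$ for every bounded Lipschitz $T'$. It follows that $\limsup\|Z_n-T\circ Y\|\le2\|T-T'\|_{L^2(\eta)}$, which can be made arbitrarily small. □

Call $X\in L^2(\mu_0;\mathbb R^d)$ *countably Lipschitz* if it is Lipschitz on each of countably many Borel sets that cover $\mu_0$-almost all of $\mathbb R^d$. These maps form a vector space.

**Lemma B.2 (Regularity along lines).** *Let $X$ and $X'$ be countably Lipschitz, and let $[X]$ be regular.*

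*(i) The law $[X+tX']$ is regular for almost every $t\in\mathbb R$.*

*(ii) For every $\nu\in\mathcal P_2$, the map $T_{[X]}^\nu\circ X$ is countably Lipschitz.*

*Proof.* (i) A countably Lipschitz map $Y$ has an approximate differential $DY$ at $\mu_0$-almost every point, and $DY$ is linear in $Y$. On a Borel set $B$ where $Y$ is Lipschitz, the area formula reads
$$\int_B|\det DY|\,\mathrm dx=\int\#\big(B\cap Y^{-1}(y)\big)\,\mathrm dy.$$
It shows that $B\cap\{\det DY=0\}$ has a Lebesgue-null image, and that the preimage of a null set meets $B\cap\{\det DY\ne0\}$ in a null set. Since $\mu_0$ is regular, $[Y]$ is regular exactly when $\det DY\ne0$ $\mu_0$-almost everywhere.

For $\mu_0$-almost every $x$, the polynomial $t\mapsto\det(DX(x)+tDX'(x))$ is nonzero at $t=0$, so it has finitely many roots. Fubini's theorem gives the claim.

(ii) By Alexandrov's theorem, the Brenier map is approximately differentiable $[X]$-almost everywhere. It is therefore Lipschitz on each of countably many sets covering $[X]$-almost all points (Federer, 1969, Theorem 3.1.8). Intersect their preimages under $X$ with the sets on which $X$ is Lipschitz. □

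**Proof of Proposition 2.3.** For measures near $\mu^\star$, write
$$\begin{aligned}\Phi(\mu;\zeta)={}&\Big(\mathcal V+\mathcal H_1+\sum_{i\ge2}\mathcal G_i\Big)(\zeta^1)+\sum_{i\ge2}(\mathcal H_i-\mathcal G_i)(\zeta^i)\\&+\mathcal V(\mu)-\mathcal V(\zeta^1)+\sum_{i\ge2}\big(\mathcal G_i(\zeta^i)-\mathcal G_i(\zeta^1)\big).\end{aligned}$$
The first line is at least $\Phi^\star$. By local Lipschitz continuity, the second is at least $-\Lambda\mathsf d(\mu;\zeta)$ for some $\Lambda$. Thus (2) holds near $\mu^\star$.

Now let $\mu$ be any regular measure, and let $\zeta^i\in\operatorname{dom}\mathcal H_i$. Set
$$\mu_t=\big((1-t)T_\mu^{\mu^\star}+t\,\mathrm{Id}\big)_\#\mu,\qquad \zeta_t^i=\big((1-t)T_\mu^{\mu^\star}+tT_\mu^{\zeta^i}\big)_\#\mu.$$
These measures tend to $\mu^\star$ as $t\downarrow0$. If $V$ is $\alpha$-strongly convex, with $\alpha=0$ allowed, then
$$\mathsf d(\mu_t;\zeta_t)\le t\,\mathsf d(\mu;\zeta),\qquad \Phi(\mu_t;\zeta_t)\le(1-t)\Phi^\star+t\Phi(\mu;\zeta)-\frac\alpha2t(1-t)W_2^2(\mu,\mu^\star). \tag{11}$$
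Apply the local inequality for small $t$ and divide by $t$. This proves (2) for regular $\mu$. Both sides are continuous in $\mu$, so it holds for all $\mu$. □

## C COMPLETE CONVERGENCE ANALYSIS

### C.1 Parameters and well-posedness

**Lemma C.1.** *The sequence $(q_k)$ is nondecreasing, with $q_0=1$ and $q_k>1$ for $k\ge1$. Moreover,*
$$0<a_0\le a_k\le\tau,\qquad \frac{k+1}2\le q_k\le k+1,\qquad A_k\gamma_k\le\beta,$$
$$s_k\Big(L+\frac{2m}{\gamma_k}\Big)\le\frac12,\qquad \frac{\gamma_k}{\gamma_{k+1}}\le1+\frac1{q_k+1}. \tag{12}$$

*Proof.* The function $t\mapsto\tau t^2/(t+8L\tau)$ is increasing, convex, and log-concave on $(0,\infty)$, with slope at most $\tau$. This gives the bounds on $a_k$ and the monotonicity of $q_k=(1-A_k/A_{k+1})^{-1}$. The bounds on $q_k$ follow from
$$\frac{k^2}{(k+1)^2}\le\frac{A_k}{A_{k+1}}\le\frac k{k+1}.$$
The bound $A_k\gamma_k\le\beta$ is immediate. Using $A_k\le\tau k$,
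$$\frac1{s_k}=\frac{q_k^2}{A_{k+1}}\ge2L+\frac{k+1}{4\tau},\qquad \frac{4m}{\gamma_k}\le\frac{k+2}{8\tau}\le\frac{k+1}{4\tau}.$$
Finally,
$$\frac{\gamma_k}{\gamma_{k+1}}-1=\frac{a_k}{A_k+2\tau}\le\frac{a_k}{A_k+2a_k}=\frac1{q_k+1}.\qquad\square$$

**Proof of Proposition 3.1.** We show inductively that, almost surely, $X_k$ and $M_k$ are countably Lipschitz and $[X_k]$ is regular. This holds at $k=0$, where also $Y_0=\mathrm{Id}$. For $k\ge1$, the scalar $\theta_k$ has a density and is independent of $(X_k,M_k)$. By Lemma B.2(i), $\eta_k$ is almost surely regular. By Lemma B.2(ii), $X_{k+1}$ and $M_{k+1}$ are countably Lipschitz.

We have $X_{k+1}=B_k\circ Y_k$, where
$$B_k=\Big(1-\frac{ms_k}{\gamma_k}\Big)\mathrm{Id}-s_k\nabla V+\frac{s_k}{\gamma_k}\sum_iT_{\eta_k}^{\zeta_{k+1}^i}.$$
Brenier maps are monotone, so (12) makes $B_k$ strongly monotone with constant $1/2$ on a set of full $\eta_k$-measure. Its inverse is Lipschitz and maps null sets to null sets. Hence $\mu_{k+1}=(B_k)_\#\eta_k$ is regular. □

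By Lemma B.1(iii), $X_k$ and $M_k$ are measurable functions of $\theta_0,\dots,\theta_{k-1}$. By Lemma B.1(ii) and induction, all maps and function values at a fixed iteration are bounded by deterministic constants. All expectations below therefore exist.

### C.2 The Lyapunov estimate

The gluing lemma gives
$$\phi_\nu(X)=\sup_{\pi}\int\big(2\,X(x)\cdot w-|w|^2\big)\,\mathrm d\pi(x,w),$$
where $\pi$ ranges over the couplings of $\mu_0$ and $\nu$. Thus $\phi_\nu$ is convex and Lipschitz. A secant of a convex function lies below it outside the chord, so $\ell_k(\nu)\le\phi_\nu(M_k)$. This proves $D_k(\nu)\ge W_2^2([M_k],\nu)$.

In the rest of this subsection, we fix $\nu\in\operatorname{dom}\Phi$ and omit it from the notation.

**Lemma C.2 (Secant monotonicity).** *Define*
$$\Delta_k:=\ell_{k+1}-\ell_k-q_k\big(\phi(X_{k+1})-\phi(Y_k)\big).$$
*Then*
$$0\le\phi(Y_k)-(1-\theta_k)\phi(X_k)-\theta_k\ell_k\le\Delta_k. \tag{13}$$

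*Proof.* For $k=0$, all three expressions vanish. For $k\ge1$, the identity $a_k=q_ks_k$ gives
$$(q_k-1)P_{k+1}=q_kX_{k+1}-M_{k+1}=q_kY_k-M_k.$$
Thus $P_{k+1}$ lies on the line through $X_k$ and $M_k$. Also,
$$\Delta_k=q_k\phi(Y_k)-(q_k-1)\phi(P_{k+1})-\ell_k.$$
For $k=1$, we have $X_1=M_1=Y_1=P_2$, and again all three expressions vanish.

Let $k\ge2$, and parametrize the line by $X(t)=X_k+t(M_k-X_k)$. Then $P_k=X(t_0)$ and $P_{k+1}=X(t_1)$, where
$$t_0=-\frac1{q_{k-1}-1},\qquad t_1=\theta_k-\frac{1-\theta_k}{q_k-1}.$$
Since $q_k\ge q_{k-1}$, we have $t_0\le t_1\le\theta_k$. The function
$$e(t):=\phi(X(t))-(1-t)\phi(X_k)-t\ell_k$$
is convex and vanishes at $t_0<0$ and at $0$. Hence $e(\theta_k)\ge0$, and
$$e(t_1)\le\max\{e(t_0),e(\theta_k)\}=e(\theta_k).$$
Because $q_k\theta_k-(q_k-1)t_1=1$, we conclude that
$$\Delta_k=q_ke(\theta_k)-(q_k-1)e(t_1)\ge e(\theta_k).\qquad\square$$

Define the smoothed objective $F_\gamma:=\mathcal V+\sum_i\mathcal H_i^\gamma$, and write $F_\gamma(X)$ for $F_\gamma([X])$. Put $u_k:=\frac{\gamma_k}2\sum_i\|U_k^i\|^2$. By definition,
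$$F_{\gamma_k}(Y_k)=\Phi(\eta_k;\zeta_{k+1})+u_k,\qquad F_{\gamma_k}(X_k)\le\Psi_k\quad(k\geq1). \tag{14}$$

**Lemma C.3 (Comparison and descent).** *Let $Q_k:=T_{\eta_k}^\nu\circ Y_k$. Then*
$$\langle G_k,Y_k-Q_k\rangle\ge F_{\gamma_k}(Y_k)+u_k-\Phi(\nu), \tag{15}$$
$$\Psi_{k+1}\le F_{\gamma_k}(Y_k)+\frac{u_k}{q_k}-\frac34s_k\|G_k\|^2. \tag{16}$$

*Proof.* Inequality (10) and convexity of $V$ give
$$\mathcal H_i(\nu)\ge\mathcal H_i(\zeta_{k+1}^i)+\gamma_k\|U_k^i\|^2+\langle U_k^i,Q_k-Y_k\rangle,$$
$$\mathcal V(\nu)\ge\mathcal V(\eta_k)+\langle\nabla V\circ Y_k,Q_k-Y_k\rangle.$$
All terms use the same $Q_k$ because the JKO steps share their input. Adding the inequalities and using (14) proves (15).

Next, $X_{k+1}-Z_{k+1}^i=\gamma_kU_k^i-s_kG_k$. The Cauchy–Schwarz inequality gives $\|v+w\|^2/(q+1)\le\|v\|^2/q+\|w\|^2$ for $q>0$. Together with the second bound in (12), this yields
$$\frac{\|X_{k+1}-Z_{k+1}^i\|^2}{2\gamma_{k+1}}\le\frac{\gamma_k}2\Big(1+\frac1{q_k}\Big)\|U_k^i\|^2-s_k\langle U_k^i,G_k\rangle+\frac{s_k^2}{\gamma_k}\|G_k\|^2.$$
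Smoothness of $V$ gives
$$\mathcal V(\mu_{k+1})\le\mathcal V(\eta_k)-s_k\langle\nabla V\circ Y_k,G_k\rangle+\frac{Ls_k^2}2\|G_k\|^2.$$
After summation, the coefficient of $\|G_k\|^2$ is $-s_k+\frac12s_k^2(L+2m/\gamma_k)$. By (12), it is at most $-\frac34s_k$. □

**Lemma C.4 (The convexity defect has mean zero).** *The quantity*
$$\xi_k:=A_k\big(F_{\gamma_k}(Y_k)-F_{\gamma_k}(X_k)\big)-a_k\langle G_k,M_k-Y_k\rangle$$
*satisfies $\mathbb E[\xi_k\mid\theta_0,\dots,\theta_{k-1}]=0$.*

*Proof.* We have $\xi_0=0$. For $k\ge1$, condition on the past and set
$$X(t)=X_k+t(M_k-X_k),\qquad g(t)=F_{\gamma_k}(X(t)).$$
By Lemma B.1(ii), $g$ is Lipschitz on $[0,1]$. For almost every $t$, the law of $X(t)$ is regular and $g$ is differentiable at $t$. Let $G(t)$ be the value of $G_k$ when $\theta_k=t$. Using the JKO outputs at $X(t)$ as competitors in the envelopes gives, for every map $X$,
$$F_{\gamma_k}(X)\le g(t)+\langle G(t),X-X(t)\rangle+\frac12\Big(L+\frac m{\gamma_k}\Big)\|X-X(t)\|^2.$$
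Equality holds at $X=X(t)$, so $g'(t)=\langle G(t),M_k-X_k\rangle$. Therefore, almost surely,
$$\xi_k=A_k\big(g(\theta_k)-g(0)\big)-a_k(1-\theta_k)g'(\theta_k).$$
Put $I=\int_0^1g'(t)(1-t)^{q_k-1}\mathrm dt$. By (4) and Fubini's theorem,
$$\mathbb E[g(\theta_k)-g(0)]=I,\qquad \mathbb E[(1-\theta_k)g'(\theta_k)]=(q_k-1)I.$$
The claim follows from $A_k=a_k(q_k-1)$. □

**Proof of Theorem 4.1.** For every $X$, we have $\phi(X)\ge\|X\|^2-\|X-Q_k\|^2$, with equality at $X=Y_k$. Hence
$$\phi(X_{k+1})-\phi(Y_k)\ge-2s_k\langle G_k,Q_k\rangle.$$
Expanding $\|M_{k+1}\|^2$, using the definition of $\Delta_k$, and then applying (15), we obtain
$$\begin{aligned}\tfrac12(D_{k+1}-D_k+\Delta_k)&\le-a_k\langle G_k,M_k-Q_k\rangle+\tfrac12a_k^2\|G_k\|^2\\&\le-a_k\langle G_k,M_k-Y_k\rangle-a_k\big(F_{\gamma_k}(Y_k)+u_k-\Phi(\nu)\big)+\tfrac12a_k^2\|G_k\|^2.\end{aligned}$$
Since $A_{k+1}/q_k=a_k$ and $A_{k+1}s_k=a_k^2$, (14) and (16) give
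$$\begin{aligned}A_{k+1}\big(\Psi_{k+1}-\Phi(\nu)\big)-A_k\big(\Psi_k-\Phi(\nu)\big)\le{}&A_k\big(F_{\gamma_k}(Y_k)-F_{\gamma_k}(X_k)\big)\\&+a_k\big(F_{\gamma_k}(Y_k)+u_k-\Phi(\nu)\big)-\tfrac34a_k^2\|G_k\|^2.\end{aligned}$$
Adding the two displays proves (5). Finally, $E_0(\nu)=\frac12W_2^2(\mu_0,\nu)$ and $D_k\ge0$, so Lemma C.4 gives (6). □

### C.3 Rates and full-sequence convergence

**Proof of Theorem 4.2(i).** By (2), $\Phi_k-\Phi^\star\ge-\Lambda r_k$. Therefore
$$|\Phi_k-\Phi^\star|+\frac{r_k^2}{4\gamma_k}\le\Phi_k-\Phi^\star+2\Lambda r_k+\frac{r_k^2}{4\gamma_k}\le\Psi_k-\Phi^\star+4\Lambda^2\gamma_k.$$
Multiply by $A_k$ and use $A_k\gamma_k\le\beta$. For every minimizer $\nu$,
$$A_k|\Phi_k-\Phi^\star|+\frac{A_k^2r_k^2}{4\beta}+\frac12W_2^2([M_k],\nu)\le E_k(\nu)+4\beta\Lambda^2. \tag{17}$$
Let $\Xi_k:=\sum_{j<k}\xi_j$. Summing (5) gives
$$0\le E_k(\mu^\star)+4\beta\Lambda^2+\frac14\sum_{j<k}a_j^2\|G_j\|^2\le K+\Xi_k. \tag{18}$$
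Thus $K+\Xi_k$ is a nonnegative martingale with mean $K$. Taking expectations proves (7), and Ville's maximal inequality proves the simultaneous bound.

For the stated choice of $\tau$, we have $4\beta\Lambda^2=R^2/2$ and $K\le R^2$. Both quantities in (8) are then at most $R^2/A_N$, and $1/A_N=1/(\tau N)+8L/N^2$. □

**Proof of Theorem 4.2(ii).** The martingale $\Xi_k$ is bounded below, so it converges almost surely. The $\theta_k$ are independent, lie in $[0,1]$, and have means $1/q_k\ge1/(k+1)$. Hence $\sum_k\theta_k=\infty$ almost surely. Fix an outcome with both properties on which (5) holds.

*Boundedness.* By (17) and (18), $(M_k)$ is bounded, $r_k\to0$, and $\Phi_k\to\Phi^\star$. Moreover,
$$\sum_k\|X_{k+1}-Y_k\|\le\Big(\sum_kq_k^{-2}\Big)^{1/2}\Big(\sum_ka_k^2\|G_k\|^2\Big)^{1/2}<\infty. \tag{19}$$
Since $Y_k$ is a convex combination of $X_k$ and $M_k$, induction gives
$$\sup_k\|X_k\|\le\sup_k\|M_k\|+\sum_k\|X_{k+1}-Y_k\|<\infty.$$

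*Cluster points.* Suppose that $\mu_{k_j}\rightharpoonup\bar\mu$. Since $r_k\to0$, also $\zeta_{k_j}^i\rightharpoonup\bar\mu$ for every $i$. Weak lower semicontinuity of each term gives $\Phi(\bar\mu)\le\lim\Phi_k=\Phi^\star$. Every weak cluster point is therefore a minimizer.

*Differences of distances converge.* Let $\nu$ be a minimizer. By (5), $E_k(\nu)-\Xi_k$ decreases by at least $\Delta_k(\nu)/2$ at each step. By (17), it is bounded below. Thus $E_k(\nu)$ converges and $\sum_k\Delta_k(\nu)<\infty$. Combining (13), (19), and the Lipschitz continuity of $\phi_\nu$ gives
$$\phi_\nu(X_{k+1})=(1-\theta_k)\phi_\nu(X_k)+\theta_k\ell_k(\nu)+\epsilon_k(\nu),\qquad\sum_k|\epsilon_k(\nu)|<\infty.$$

Let $\nu'$ be another minimizer, and put
$$w_k:=\phi_\nu(X_k)-\phi_{\nu'}(X_k)=W_2^2(\mu_k,\nu')-W_2^2(\mu_k,\nu).$$
The sequence $l_k:=\ell_k(\nu)-\ell_k(\nu')=2\big(E_k(\nu')-E_k(\nu)\big)$ has a limit $l$. Subtracting the two recursions gives, for $n>j$,
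$$|w_n-l|\le|w_j-l|\prod_{k=j}^{n-1}(1-\theta_k)+\sup_{k\ge j}|l_k-l|+\sum_{k\ge j}|\epsilon_k(\nu)-\epsilon_k(\nu')|.$$
Let $n\to\infty$ and then $j\to\infty$. Since $\sum\theta_k=\infty$, we obtain $w_k\to l$.

*Uniqueness.* Take $\nu$ and $\nu'$ to be weak cluster points. Applying (9) along a subsequence converging to $\nu$ gives $l\ge W_2^2(\nu,\nu')$. Along one converging to $\nu'$, it gives $-l\ge W_2^2(\nu,\nu')$. Hence $\nu=\nu'$. The bounded sequence $(\mu_k)$ has one weak cluster point and therefore converges. Since $r_k\to0$, each $(\zeta_k^i)$ has the same limit. □

### C.4 Proofs of the corollaries

**Corollary 4.3.** We have $\mathcal R_k^2\le2r_{k+1}^2+(1+2ms_k^2)\|G_k\|^2$, and $s_k\le\tau$. The series $\sum\mathbb Er_k^2$ converges by (7). The series $\sum\mathbb E\|G_k\|^2$ converges by (17), (18), and $a_k\ge a_0$. If $\mathcal R_k=0$, then $\zeta_{k+1}^i=\eta_k$ for all $i$, and (15) gives $\Phi(\eta_k)\le\Phi(\nu)$ for all $\nu$. □

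**Corollary 4.4.** Apply (2) to the interpolation in (11), divide by $t$, and let $t\downarrow0$. Since $\mu_N$ is regular, this gives
$$\frac\alpha2W_2^2(\mu_N,\mu^\star)\le\Phi_N-\Phi^\star+\Lambda r_N.$$
Suppose that the initial law, possibly random, satisfies $\mathbb EW_2^2(\mu_0,\mu^\star)\le R^2$. The constant $K$ is affine in this squared distance, so (8) still holds after conditioning on $\mu_0$ and averaging (7). Thus $\mathbb EW_2^2(\mu_N,\mu^\star)\le4R^2/(\alpha A_N)$. This is at most $R^2/4$ once
$$N\ge\max\Big\{16\sqrt{L/\alpha},\ \frac{512\sqrt m\,\Lambda}{\alpha R}\Big\}.$$
Restart from $\mu_N$ with $R$ halved, and sum the lengths of $\lceil\log_2(R/\varepsilon)\rceil$ such runs. □

**Corollary 4.5.** The growth of $V$ and Lemma B.1(ii) give
$$\Phi(\mu;\zeta)\ge\frac c2W_2^2(\mu,\delta_0)-C'\big(1+\mathsf d(\mu;\zeta)\big). \tag{20}$$
Hence $\Psi_k\ge r_k^2/(4\gamma_k)-C''$, and (6) gives $\mathbb Er_k^2=O(\gamma_k)=O(1/k)$.

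Consider any sequences $\gamma_n'\to0$ and $\nu_n$ with $\limsup F_{\gamma_n'}(\nu_n)\le\Phi^\star$. Choose $\zeta_n$ within $1/n$ of the infimum in
$$F_{\gamma_n'}(\nu_n)=\inf_\zeta\Big\{\Phi(\nu_n;\zeta)+\frac{\mathsf d(\nu_n;\zeta)^2}{2\gamma_n'}\Big\}.$$
By (20), $(\nu_n)$ is bounded and $\mathsf d(\nu_n;\zeta_n)\to0$. Weak compactness and lower semicontinuity then show that $F_{\gamma_n'}(\nu_n)\to\Phi^\star$ and that $\nu_n$ approaches the solution set in $W_1$.

Since $F_\gamma(\mu^\star)\le\Phi^\star$, this applies to approximate minimizers of $F_{\gamma_k}$ and gives $\inf F_{\gamma_k}\to\Phi^\star$. By (6) and (14), the nonnegative variable $F_{\gamma_k}(\mu_k)-\inf F_{\gamma_k}$ therefore tends to zero in mean. Every subsequence has a further subsequence along which it tends to zero almost surely. Applying the previous paragraph along that subsequence proves convergence in probability. □

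## D PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 5.1.** The Laplace law $\mu^\star$ uniquely minimizes $\operatorname{Ent}(\mu)+\int|x|\,\mathrm d\mu$ and satisfies $\int|x|\,\mathrm d\mu^\star=1$. It is therefore the unique solution, with multiplier $1$, and Remark 2.4(1) applies.

Let $f\,\mathrm dx=J_{\gamma\operatorname{Ent}}(\eta)$, and let $T$ be the nondecreasing optimal map from $f\,\mathrm dx$ to $\eta$. For $\varphi\in C_c^\infty(\mathbb R)$, compare the minimizer with its pushforward by $\mathrm{Id}+\epsilon\varphi$. The entropy changes by $-\int\log(1+\epsilon\varphi')f$, and the new squared distance to $\eta$ is at most $\int|x+\epsilon\varphi-T|^2f$. Differentiating at $\epsilon=0$ gives
$$f'=f\,\frac{T-x}\gamma$$
in the sense of distributions. The right side is integrable, so $f$ is absolutely continuous.

On each component of $\{f>0\}$, the function $\log f+x^2/(2\gamma)$ has the nondecreasing derivative $T/\gamma$ and is convex. A convex function cannot tend to $-\infty$ at a finite endpoint, so $f>0$ on all of $\mathbb R$.

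If $\gamma\ge\bar\gamma>0$, it follows that $fe^{x^2/(2\bar\gamma)}$ is log-convex, and hence convex. Thus
$$\int\varphi''(x)\,e^{x^2/(2\bar\gamma)}f(x)\,\mathrm dx\ge0\qquad\text{for all }0\le\varphi\in C_c^\infty(\mathbb R).$$
These inequalities pass to narrow limits. They fail for $\mu^\star$, because $e^{-|x|+x^2/(2\bar\gamma)}$ has a strict local maximum at $0$. No subsequence of $(\gamma_k)$ can therefore be bounded away from zero. □

**Proof of Theorem 5.2.** We use functionals $\mathcal H_i(\mu)=h_i(\int x\,\mathrm d\mu)$ with $h_i$ convex and Lipschitz. They satisfy Assumption 2.1(2). The Wasserstein distance is at least the distance between the means, with equality exactly for translates. A JKO call therefore translates $\eta$ so that its mean becomes $z=\operatorname{prox}_{\gamma h_i}(\int x\,\mathrm d\eta)$. It reveals only $z$ and $h_i(z)$.

*The instance.* Put $n=N+1$, $b=n^{-1/2}$, $c=b/(4n)$, and $d=n+512n^5$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in $\mathbb R^d$. Write $x_j=x\cdot v_j$ for $j\ge1$, and set $x_0=b$. For $i\in\{1,2\}$ and $0\le t\le n$, define
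$$f_i^t(x)=\frac1{\sqrt{2n}}\sum_{\substack{1\le j\le t\\ j\equiv i\ (\mathrm{mod}\ 2)}}\big(|x_j-x_{j-1}|-c\big)_+,\qquad h_i^t(x)=\max\{f_i^t(x),\,3|x|-3\}.$$
Take $h_i=h_i^n$.

The summands of $f_i^t$ depend on mutually orthogonal directions, so $f_i^t$ is $1$-Lipschitz. Also $f_i^t(0)\le1$. Hence $h_i^t$ is convex, nonnegative, and $3$-Lipschitz, and it equals $3|x|-3$ for $|x|>2$. Both $h_i$ vanish at the unit vector $b\sum_jv_j$. Translating $\mu_0$ by this vector gives a minimizer at distance $1$, with $\Phi^\star=0$.

*A truncated run.* Run the algorithm while answering its $t$-th call with $h_i^t$ in place of $h_i$. By induction, the $t$-th query depends only on the seed and $v_1,\dots,v_{t-1}$. Let $t'\in\{t-1,t\}$ have the parity of the queried index $i$. Then $h_i^t=h_i^{t'}$, so the reply $z_t$ uses no $v_j$ with $j>t'$. The terms omitted from $f_i^n$ involve only the coordinates $x_j$ with $j>t'$.

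Conditionally on the seed and $v_1,\dots,v_{t'}$, each such $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives
$$\mathbb P\big(j>t',\ |z_t|\le2,\ |z_t\cdot v_j|>c/2\big)\le\frac{16}{c^2(d-n)}=\frac1{2n^2}.$$
The mean $\hat x$ of the output depends only on the seed and $v_1,\dots,v_{n-1}$. The same bound therefore holds for the event $\{|\hat x|\le2,\ |\hat x\cdot v_n|>c/2\}$. There are at most $n^2$ events in all, so with probability at least $1/2$ none occurs.

*Conclusion.* On this event, $h_i(z_t)=h_i^t(z_t)$ at every call. Since $h_i\ge h_i^t$, the point $z_t$ is also the proximal point of $h_i$. The truncated and true runs thus coincide. If $|\hat x|>2$, then $\Phi(\hat\mu)>6$. Otherwise,
$$\Phi(\hat\mu)\ge\frac{|\hat x\cdot v_n-b|-nc}{\sqrt{2n}}\ge\frac b{2\sqrt{2n}}\ge\frac1{3n}.$$
The expectation over the seed and the random family is at least $1/(6n)$. Some fixed family therefore gives the same bound. □
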